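# Sharp Limits to Recurrence of the Optimum in Training Binary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with binary weights and activations are commonly trained by coarse gradient steps on auxiliary float weights. The binary iterates generally oscillate. For a one-hidden-layer model with $n$ weights, Long, Yin and Xin proved that they still visit the global optimum infinitely often, for all bounded non-summable learning rates, if the teacher is close to a binary vector. We determine how far this guarantee extends. Their closeness condition is necessary, teacher by teacher. For random teachers it can be relaxed by a factor of order $\log n$, and no further. For a uniformly random teacher, every non-increasing schedule gives recurrence, but warm restarts of arbitrarily small amplitude destroy it in high dimension, from every initialization. There are periodic schedules, arbitrarily close to constant, under which every late iterate has nearly $1.266$ times the optimal loss or more. This factor is sharp. The cause is that restarts lock the oscillating weights to the schedule.

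## 1 Introduction

Binary weights and activations make inference cheap, but they turn training into the minimization of piecewise constant sample losses over a discrete set $\mathcal Q$. The usual method keeps float weights $y^t$ and moves them along a surrogate $\tilde\nabla f$ for the gradient of the loss $f$, called the coarse gradient:

$$
y^{t+1}=y^t-\eta_t\tilde\nabla f(w^t),\qquad w^{t+1}=\mathrm{proj}_{\mathcal Q}(y^{t+1}). \tag{QUANT}
$$

Long, Yin and Xin [1] analyzed QUANT for a one-hidden-layer network with a unit teacher $w^*\in\mathbb R^n$. They showed that the binary optimum $\hat w$ is *recurrent*, meaning that $w^t=\hat w$ infinitely often, whenever

$$
\mu(w^*):=\frac{\sqrt n}{2}\sum_{j:\,|w_j^*|<1/\sqrt n}|w_j^*-\hat w_j|<1. \tag{1}
$$

A typical teacher has $\mu$ of order $n$, so (1) is very restrictive. The only obstruction given in [1] is one teacher in $\mathbb R^4$, with $\mu=1$ and a specially placed initialization. This leaves open whether failure of recurrence is a rare coincidence. We show that, under the learning rate assumptions of [1], it can be the typical behavior.

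### 1.1 Related works

QUANT combines BinaryConnect [2] with the straight-through estimator [3], whose descent properties were studied in [4]. Fixed points of BinaryConnect were characterized in [5], and averaged iterates were analyzed in [6, 7]. The oscillation of a single weight is discussed in [8].

Besides [1], the closest work is by Jeong, Xin and Yin [9]. They prove recurrence from finitely many samples, for an exactly binary teacher and non-increasing, slowly decaying rates. Eamaz [10] bounds the time-averaged loss of oscillating weights and constructs runs with the same flips but very different losses. To our knowledge, no earlier work bounds all late iterates away from the optimum for typical teachers and all initializations.

Several of our tools are classical. At a constant rate, each coordinate is a first-order sigma-delta modulator, and hence a circle rotation [11]. Restarts lead to contracted rotations, whose mode locking is well known [12]. Our averaging estimate follows the idea of the Denjoy–Koksma inequality. Lemma 4 adapts the synchronization of random circle homeomorphisms [13] to discontinuous maps. Theorem 2(a) uses a second moment argument of coupon collector type (see [14]), and Lemma 5 uses the density comparison of [15].

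### 1.2 Main contributions

We keep the model, the algorithm and the learning rate assumptions of [1], with binary weights.

1. Condition (1) is necessary as well as sufficient for recurrence under all schedules and initializations (Theorem 1).
2. If the schedule is fixed before a random nearly binary teacher is drawn, the threshold rises from $\mu=1$ to $\mu=\Theta(\log n)$ (Theorem 2).
3. For non-increasing schedules, almost every teacher has a recurrent optimum. This fails for cosine, linear or exponential annealing with warm restarts and a positive floor (Theorem 3).
4. For uniformly random teachers in high dimension, the worst approximation ratio of the best recurrent state, over all schedules, is $1.266\ldots$ (Theorem 4).

**Organization.** Section 2 reduces QUANT to scalar recursions. Section 3 states the theorems, and Section 4 presents the intermediate results. Complete proofs are in the Appendix.

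## 2 Preliminaries

### 2.1 Problem Setup

The input $Z\in\mathbb R^{m\times n}$ has independent standard Gaussian entries, and the second layer $v\ne0$ is known. The loss is

$$
f(w)=\tfrac12\,\mathbb E\big(v^\top\mathbf 1_{\{Zw>0\}}-v^\top\mathbf 1_{\{Zw^*>0\}}\big)^2 .
$$

We assume that $\|w^*\|=1$ and that $w^*$ has no zero coordinate, which makes the optimum unique. As in [1], the weights are normalized. Thus $\mathcal Q=\{\pm1/\sqrt n\}^n$ and $w^t=\mathrm{sign}(y^t)/\sqrt n$, with $\mathrm{sign}(0)=1$.

A schedule $(\eta_t)$ is *admissible* if it is positive and bounded and $\sum_t\eta_t=\infty$. We write $\mathbb T=\mathbb R/\mathbb Z$, $\{x\}$ for the fractional part, and $\|x\|_{\mathbb T}$ for the distance to $\mathbb Z$. The letter $g$ denotes a standard normal variable.

### 2.2 Optimal Solution and Coarse Gradient

**Lemma 1** ([1, Lemmas 1–3], based on [4]). *For a unit vector $w$,*

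$$
f(w)=\frac{\|v\|^2}{2\pi}\arccos\langle w,w^*\rangle,\qquad \tilde\nabla f(w)=c_0(w-w^*),\qquad c_0=\frac{\|v\|^2}{2\sqrt{2\pi}} .
$$

*The minimizer of $f$ on $\mathcal Q$ is $\hat w=\mathrm{sign}(w^*)/\sqrt n$.*

### 2.3 Coordinate Dynamics

Define

$$
a_j=\sqrt n\,|w_j^*|,\qquad p_j=\frac{1-a_j}{2}<\frac12,\qquad x_j^t=\frac{\sqrt n\,\mathrm{sign}(w_j^*)}{2c_0}\,y_j^t .
$$

Let $b_j^t=1$ if $w_j^t\ne\hat w_j$, and $b_j^t=0$ otherwise. In the first case we say that coordinate $j$ is *wrong*. Then $\mu=\sum_j\max(p_j,0)$, and

$$
x_j^{t+1}=x_j^t+\eta_t(b_j^t-p_j),\qquad
\langle w^t,w^*\rangle=\langle\hat w,w^*\rangle-\frac2n\sum_ja_jb_j^t. \tag{2}
$$

Under an admissible schedule, a coordinate with $p_j\le0$ is wrong only finitely often. Indeed, $x_j^t$ never decreases, and it gains at least $\eta_t$ whenever it is wrong.

For $0<p<1/2$, a *$p$-orbit* is a sequence with $x_{t+1}=x_t+\eta_t(b_t-p)$, where $b_t=1$ if $x_t<0$ and $b_t=0$ if $x_t>0$. Either value is allowed at $x_t=0$.

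**Lemma 2.** *Let $I=[-p\bar\eta,(1-p)\bar\eta]$. A step of size $\eta\le\bar\eta$ maps $I$ into itself. It moves a point outside $I$ either into $I$ or at least $p\eta$ closer to $I$. Under an admissible schedule bounded by $\bar\eta$, every $p$-orbit therefore ends up in $I$, and*

$$
\sum_{t<T}\eta_tb_t=p\sum_{t<T}\eta_t+O(1). \tag{3}
$$

The frequency identity (3) is the basis of the binary theorem in [1].

### 2.4 Warm Restarts

Multiplying $y^0$ and all rates by one positive constant does not change $(w^t)$. We may therefore take the peak rate to be $1$.

**Definition 1.** A *profile* is a non-increasing function $\phi\in C^2[0,1]$ with $\phi(0)=1$ and $\phi(1)=\lambda\in(0,1)$. A *cycle* of length $L$ consists of the rates $\phi(s/L)$ for $s=0,\dots,L-1$. The *$(\phi,L)$-schedule* repeats this cycle forever.

An example is cosine annealing with warm restarts [16], where $\phi(u)=\lambda+(1-\lambda)(1+\cos\pi u)/2$. The floor $\lambda$ may be arbitrarily close to $1$.

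## 3 Main Results

Our first result is the converse of the binary theorem of [1].

**Theorem 1.** *The optimum is recurrent for all admissible schedules and all initializations if and only if $\mu(w^*)<1$. If $\mu(w^*)\ge1$, some admissible schedule and some initialization give $w^t\ne\hat w$ for every $t$.*

**Remark 1.** It follows that the largest $\epsilon$ for which $\|w^*-\hat w\|<\epsilon$ guarantees recurrence is $(4+o(1))/n$.

The schedule in Theorem 1 depends on the teacher. To study schedules that do not, we randomize the example of [1]. Let $k=\lfloor n/2\rfloor$, $0<\bar\mu\le k/4$ and $\sigma=2\bar\mu/k$. Draw $p_1,\dots,p_k$ independently and uniformly from $(0,\sigma)$, and set $w_j^*=(1-2p_j)/\sqrt n$ for $j\le k$. Give the other coordinates the common positive value that makes $\|w^*\|=1$. Then $\mathbb E\,\mu(w^*)=\bar\mu$.

**Theorem 2.** *For this teacher and large $n$, the following hold.*

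*(a) Fix $\delta\in(0,1)$ and let $\bar\mu\le(1-\delta)\log n$. Take any deterministic admissible schedule, and let the $y_j^0$ be i.i.d. and independent of $w^*$. Then the optimum is recurrent with probability at least $1-n^{-\delta^2+o(1)}$, uniformly in these choices.*

*(b) For each profile $\phi$ there is a constant $C$ with the following property. If $\bar\mu\ge C\log n$, then with probability at least $1-1/n$, no initialization makes the optimum recurrent under the $(\phi,n^4)$-schedule.*

We now turn to teachers that are far from binary.

**Theorem 3.** *Let $w^*$ be uniform on the unit sphere.*

*(a) Almost surely, the optimum is recurrent for every non-increasing admissible schedule and every initialization.*

*(b) For each profile $\phi$ there are $c,L_0>0$ such that, for any $L_0\le L\le e^{cn}$, the following holds with probability $1-O(e^{-cn})$. Under the $(\phi,L)$-schedule, from every initialization, all but finitely many iterates have at least $cn$ wrong coordinates and satisfy $f(w^t)\ge(1+c)f(\hat w)$.*

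Our last theorem gives the exact size of the worst possible gap. Put

$$
\rho=\frac{\arccos\mathbb P(|g|\le1)}{\arccos\sqrt{2/\pi}}=1.266\ldots
$$

**Theorem 4.** *For each $\delta\in(0,1)$ there are $c>0$ and a periodic schedule with values in $[1-\delta,1]$, both independent of $n$, such that a uniformly random teacher has both of the following properties with probability $1-O(e^{-cn})$.*

*(a) Under this schedule, from every initialization,*
$$\liminf_{t\to\infty} f(w^t)\ge(\rho-\delta)f(\hat w).$$

*(b) Under every admissible schedule, from every initialization,*
$$\liminf_{t\to\infty} f(w^t)\le(\rho+\delta)f(\hat w).$$

The ratio $\liminf_t f(w^t)/f(\hat w)$ thus equals $1$ at a constant rate, while arbitrarily small perturbations of that rate bring it near its largest possible value.

**Remark 2.** Letting the rates tend to zero does not help. Theorems 2(b), 3(b) and 4(a) remain true if the $i$-th cycle is multiplied by $h_i>0$, where $(h_i)$ is bounded, $h_{i+1}/h_i\to1$ and $\sum_i h_i=\infty$.

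## 4 Proof Sketch

By (3), coordinate $j$ is wrong for a weighted fraction $p_j$ of the time under every schedule. The schedule only affects *when* it is wrong. For Theorem 1 we choose the steps so that the coordinates take turns. For Theorem 3(a) we find long stretches on which the dynamics is nearly a minimal rotation of a torus.

The other lower bounds have a common mechanism. During a slow decay, the ratio $x_t/\eta_t$ rotates almost rigidly. A restart multiplies this ratio by $\lambda$. Repeated restarts can then erase the initialization and fix the times at which a coordinate is wrong.

**Definition 2.** For a schedule of period $P$, a Borel set $W\subset(0,1/2)$ is *locked at the residue $s$* if, for every $p\in W$, every $p$-orbit has $b_t=1$ for all large $t\equiv s\pmod P$.

Our aim is to find a large locked set at *every* residue. Constants in this section may depend on the profile.

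### 4.1 A Single Cycle

For a cycle of length $L$, put

$$
\gamma_s=\frac{\phi(s/L)}{\phi((s+1)/L)}-1,\qquad \Gamma_s=\sum_{i<s}\gamma_i,\qquad \omega_s(p)=(s+\Gamma_s)p-\frac{\Gamma_s}2 .
$$

Then $0\le\gamma_s=O(1/L)$ and $\gamma_{s+1}-\gamma_s=O(1/L^2)$. Count time from the start of the cycle, and let $\theta_s=x_s/\phi(s/L)$ for $0\le s\le L$.

**Lemma 3.** *For large $L$ there is a Borel set $G_L\subset(0,1/2)$, whose complement in $(0,1/2)$ has measure $O(L^{-1/2})$, with the following property. If $p\in G_L$ and $x_0\in[-p,1-p]$, then for $0\le s\le L$,*

$$
-p-\varepsilon_L\le\theta_s\le1-p+\varepsilon_L,\qquad \|\theta_s-x_0+\omega_s(p)\|_{\mathbb T}\le\varepsilon_L ,
$$

*where $\varepsilon_L=CL^{-1/4}$.*

By Lemma 2, the hypothesis on $x_0$ holds in all late cycles. The bounds on $\theta_s$ give

$$
\theta_s\in(-p+\varepsilon_L,0)+\mathbb Z\quad\Longrightarrow\quad b_s=1. \tag{4}
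$$

Call $z=\theta_L+p\in[-\varepsilon_L,1+\varepsilon_L]$ the *phase* at the end of the cycle. The next cycle starts at $x_0=\lambda(z-p)$. If that cycle has length $L$, its final phase $z'$ satisfies

$$
\|z'-\lambda z-\beta_L(p)\|_{\mathbb T}\le\varepsilon_L,\qquad \beta_L(p):=(1-\lambda)p-\omega_L(p). \tag{5}
$$

### 4.2 Cycles of Equal Length

For a fraction of about $1-\lambda$ of the values of $p$, the map $z\mapsto\{\lambda z+\beta_L(p)\}$ has a globally attracting fixed point. Following that point through a cycle gives the next result.

**Proposition 1.** *For each profile there are $c,C>0$ with the following property. If $0<\sigma\le1/2$ and $L\ge C\sigma^{-4}$, then at every residue $s$ the $(\phi,L)$-schedule has a locked set $W_s\subset(0,\sigma)$ of measure at least $c\sigma^2$.*

Theorems 2(b) and 3(b) follow by a union bound over the residues.

### 4.3 Cycles of Unequal Length

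Theorem 4 requires locking almost all values of $p$. We use cycles of very different lengths, so that the shifts in (5) behave like independent uniform variables.

For $\beta\in\mathbb T^N$ and $\varepsilon\ge0$, let $R_\varepsilon(\beta)\subset\mathbb T$ be the set of endpoints $z_N \bmod 1$ of sequences satisfying

$$
z_0,\dots,z_N\in[-\varepsilon,1+\varepsilon],\qquad \|z_j-\lambda z_{j-1}-\beta_j\|_{\mathbb T}\le\varepsilon\quad(1\le j\le N).
$$

**Lemma 4.** *If $\beta_1,\beta_2,\dots$ are independent and uniform on $\mathbb T$, then $\operatorname{diam}R_0(\beta_1,\dots,\beta_N)\to0$ almost surely.*

**Proposition 2.** *Let $\delta\in(0,1)$ and let $\psi$ be a probability density on $(0,1/2)$. There is a periodic schedule with values in $[1-\delta,1]$ that has, at every residue, a locked set $W$ with*

$$
\int_W\psi(p)\,dp\ge\int_0^{1/2}p\,\psi(p)\,dp-\delta .
$$

The error frequency that (3) gives on average is therefore nearly attained at every late time. The last lemma transfers such estimates to the sphere.

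**Lemma 5.** *Let $w^*$ be uniform on the sphere, $n\ge6$, and let $h:[0,\infty)\to[0,1]$ be Borel. For an absolute constant $C$ and every $\delta>0$,*

$$
\mathbb P\Big(\Big|\frac1n\sum_jh(a_j)-\mathbb Eh(|g|)\Big|>\delta\Big)\le Ce^{-\delta^2n/2}.
$$

## 5 Concluding Remarks

Over all admissible schedules and initializations, the binary recurrence condition of [1] cannot be weakened. Randomness gains a logarithmic factor, and monotonicity of the schedule removes the condition for almost every teacher. Without monotonicity, the best guarantee for typical teachers is the ratio $\rho$.

We have not determined the leading constant in Theorem 2. Our lower bounds concern the population coarse gradient used in [1] and profiles with a positive floor. They do not cover mini-batch noise or annealing to zero within each cycle.

## Appendix

### Proof of Lemma 2

A point moves up, by $(1-p)\eta$, only if it is non-positive. It moves down, by $p\eta$, only if it is non-negative. So no step leaves $I$ or jumps over it, and a point outside $I$ moves toward it by at least $p\eta$. Summing the recursion gives (3), because the orbit is bounded. ∎

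### Proof of Theorem 1

If $\mu<1$, then by (3) the weighted time average of $\sum_jb_j^t$ tends to $\mu<1$. This integer therefore vanishes infinitely often, as shown in [1].

Now let $\mu\ge1$. Choose an inclusion-minimal set $A$ of indices with $p_j>0$ and $\sum_{j\in A}p_j\ge1$. Since each $p_j<1/2$, we have $|A|\ge3$. We consider only these coordinates.

Call a state *ready* if the ratios $x_j/p_j$ are distinct, one coordinate $x_i$ is negative, and $x_j>|x_i|$ for all $j\ne i$. Start from any ready state. We describe two moves, each with a parameter $\gamma\in(0,1)$.

*Short move.* Let $l$ minimize $x_j/p_j$ over $j\ne i$, and take the step $\eta=x_l/p_l+\gamma$. Coordinate $l$ becomes $-p_l\gamma$. Every other coordinate has a positive limit as $\gamma\downarrow0$. For coordinate $i$, this holds because $(1-p_i)x_l/p_l>x_l>|x_i|$.

All ratios decrease by $\eta$, and the $i$-th also gains $\eta/p_i$. They therefore stay distinct for all but finitely many $\gamma$. A suitable small $\gamma$ gives a ready state.

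*Long move.* Suppose that $\max_j|x_j|\le r$, where $r>0$ is small in terms of $(p_j)$. A step of size $1$ reverses every sign. Follow it by the step $\eta=(x_i+1-p_i)/p_i+\gamma$. Coordinate $i$ becomes $-p_i\gamma$, and coordinate $j\ne i$ becomes $x_j-p_j+(1-p_j)\eta$.

At $x=0$ and $\gamma=0$, the last expression equals $(1-p_i-p_j)/p_i>0$. It is thus bounded away from zero for small $r$ and $\gamma$. Two ratios with indices other than $i$ remain distinct if their $p$-values agree, and otherwise coincide for at most one $\gamma$. Again a suitable small $\gamma$ gives a ready state.

Make a long move whenever $\max_j|x_j|\le r$, and a short move otherwise. Some coordinate is then negative at every time. It remains to check admissibility.

In a ready state, $V=\sum_{j\in A}x_j$ is at least $\max_j|x_j|$, because $|A|\ge3$. A short move changes $V$ by $\eta(1-\sum_Ap_j)\le0$. After a long move, $V$ is bounded by a constant. Hence the states and the steps are bounded.

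Suppose that $\sum_t\eta_t<\infty$. Then there are finitely many long moves, and every coordinate converges. Let $B$ be the set of coordinates that are negative infinitely often. The negative index changes at each short move, so $|B|\ge2$ and $x_j^t\to0$ for $j\in B$.

If $B=A$, another long move is eventually triggered, which is a contradiction. If $B\ne A$, then $\sum_Bx_j^t$ is positive at all late times. Its increments $\eta_t(1-\sum_Bp_j)$ are also positive, by minimality of $A$. So it cannot tend to zero, which is again a contradiction. ∎

### Proof of Remark 1

The identity $\sum_j(1-2p_j)^2=n$ gives $\sum_jp_j=\sum_jp_j^2=:q$. Also $\|w^*-\hat w\|^2=4q/n$. By the Cauchy–Schwarz inequality,
$$2\mu-q=\sum_j|p_j|\le\sqrt{nq}.$$
Hence $\mu\ge1$ forces $q\ge(4-o(1))/n$. Conversely, give $k=\lfloor n/2\rfloor$ coordinates the value $p_j=1/k$, and make the others equal. Then $\mu=1$ and $q=(4+o(1))/n$. ∎

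### Proof of Lemma 3

Let $\gamma=\max_s\gamma_s$. Let $G_L$ consist of those $p\in(0,1/2)$ with $p\ge\gamma$ and $\|qp\|_{\mathbb T}>L^{-3/4}$ for all integers $1\le q<L^{1/4}$. Its complement has measure at most $\gamma+2L^{-1/2}$.

Put $r_s=\theta_s+b_s-p$, so that $\theta_{s+1}=(1+\gamma_s)r_s$. We claim that $r_s\in[-p,1-p]$ for all $s<L$. Suppose that $\theta_s\in(1+\gamma)[-p,1-p]$, as is true for $s=0$.

- If $b_s=0$, then $-p\le r_s\le(1+\gamma)(1-p)-p\le1-p$.
- If $b_s=1$, then $-p\le1-p-(1+\gamma)p\le r_s\le1-p$.

The claim and the bounds on $\theta_s$ follow by induction. Summing the recursion gives

$$
\theta_s\equiv x_0-\omega_s(p)+\sum_{i<s}\gamma_i\big(r_i+p-\tfrac12\big)\pmod1. \tag{6}
$$

By Dirichlet's approximation theorem, there are coprime integers $a,q$ with $1\le q\le L^{3/4}$ and $|qp-a|\le L^{-3/4}$. Since $p\in G_L$, we have $q\ge L^{1/4}$. From $r_{i+1}\equiv r_i-p+\gamma_ir_i$ we obtain

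$$
r_{i+l}\equiv r_i-la/q+O(L^{-1/4})\pmod 1,\qquad0\le l<q .
$$

So in a block of $q$ consecutive indices, the numbers $r_i+p\in[0,1]$ lie within $d=O(L^{-1/4})$, on $\mathbb T$, of $q$ equally spaced points. All but $O(dq+1)$ of those points are farther than $d$ from $0$, and for these the representatives in $[0,1]$ also differ by at most $d$. The block average of $r_i+p$ is therefore $\frac12+O(L^{-1/4})$.

Within a block, $\gamma_i$ is $O(1/L)$ and varies by $O(q/L^2)$. Each full block thus contributes $O(qL^{-5/4})$ to the sum in (6). There are at most $L/q$ full blocks, and the remaining terms contribute $O(q/L)$. The total is $O(L^{-1/4})$. ∎

### Proof of Proposition 1

Write $\varepsilon=\varepsilon_L$, $\varepsilon'=3\varepsilon/(1-\lambda)$ and $D=L+\Gamma_L-1+\lambda$. Then $\beta_L(p)=\Gamma_L/2-Dp$. For $N\in\mathbb Z$, let $e_N=(N+\Gamma_L/2)/D$, and let $J_N$ be the interval parametrized by

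$$
p=e_N-(1-\lambda)u/D,\qquad0<u<1 .
$$

On $J_N$ we have $\beta_L(p)\equiv(1-\lambda)u\pmod 1$.

*Step 1: attraction.* Let $p\in J_N\cap G_L$ with $\varepsilon'<u<1-\varepsilon'$. By (5), in late cycles $z'\equiv\lambda z+(1-\lambda)u+e$ for some $|e|\le\varepsilon$. The right side lies in $(\varepsilon,1-\varepsilon)$, and $z'\in[-\varepsilon,1+\varepsilon]$. The congruence is therefore an equality.

It follows that $|z'-u|\le\lambda|z-u|+\varepsilon$, so eventually $|z-u|\le\varepsilon'$. Fix $0\le s<L$. By Lemma 3, $\theta_s$ is then within $2\varepsilon'$, modulo $1$, of
$$F(p)=\lambda(u-p)-\omega_s(p).$$
By (4), every $p$-orbit is wrong at all late times with residue $s$, provided that

$$
F(p)\in(-p+3\varepsilon',-3\varepsilon')+\mathbb Z. \tag{7}
$$

*Step 2: counting.* Put

$$
S=s+\Gamma_s+\lambda\le D,\qquad\alpha=S/D,\qquad\Lambda=\lambda+(1-\lambda)\alpha .
$$

Then $\max(\lambda,\alpha)\le\Lambda\le1$. On $J_N$ we have $F=\Lambda u-\chi_N$, where $\chi_N=Se_N-\Gamma_s/2$ is an arithmetic progression with difference $\alpha$.

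Let $\tau=\sigma$ if $S\sigma\ge16$, and $\tau=\lambda\sigma/16$ otherwise. Let $\mathcal N$ be the set of $N$ with $J_N\subset[\tau/2,\tau]$. It consists of at least $D\tau/2-2$ consecutive integers. Hence $|\mathcal N|-1\ge D\tau/4$ when $C$ is large.

By a change of variables, the set of $p\in\bigcup_{N\in\mathcal N}J_N$ with $F(p)\in(-\tau/2,0)+\mathbb Z$ has measure

$$
\frac{1-\lambda}{D\Lambda}\int_0^{\tau/2}\#\big\{N\in\mathcal N:\{\chi_N-y\}<\Lambda\big\}\,dy. \tag{8}
$$

Suppose first that $S\sigma\ge16$. The progression $\chi_N-y$ spans a length of at least $S\sigma/4\ge4$. It therefore crosses at least $S\sigma/8$ whole intervals $[j,j+1]$ with $j\in\mathbb Z$. Each of these contributes at least $\lfloor\Lambda/\alpha\rfloor\ge\Lambda/(2\alpha)$ terms to the count. So (8) is at least $(1-\lambda)\sigma^2/32$.

Suppose next that $S\sigma<16$. For $N\in\mathcal N$ we have $\chi_N\le S\tau<\lambda\le\Lambda$. For large $C$ we also have $\Gamma_s/2\le se_N$, because $\Gamma_s=O(s/L)$. This gives $\chi_N\ge\lambda\tau/2$. Every $N\in\mathcal N$ is thus counted when $y<\lambda\tau/2$, and (8) is at least $(1-\lambda)\lambda\tau^2/8$.

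*Step 3: margins.* From the set measured in (8), discard those $p$ for which one of the following holds:

- $p\notin G_L$;
- $u$ is within $\varepsilon'$ of $0$ or $1$;
- $F(p)$ is within $3\varepsilon'$ of $0$ or $-\tau/2$, modulo $1$.

Since $\lambda\le\Lambda\le1$, the discarded measure is $O(L^{-1/2}+\sigma L^{-1/4})$. For large $C$, this is less than half of (8). The remaining points satisfy (7), because $p\ge\tau/2$. They form the required set $W_s$. ∎

### Proof of Lemma 4

Write $R^j=R_0(\beta_1,\dots,\beta_j)$, with $R^0=\mathbb T$. To obtain $R^{j+1}$, take all representatives of $R^j$ in $[0,1]$, multiply by $\lambda$, and rotate by $\beta_{j+1}$. So $R^j$ is a finite union of closed arcs, possibly degenerate, of total length $\lambda^j$. The last rotation is uniform, so $\mathbb P(0\in R^j)=\lambda^j$.

By the Borel–Cantelli lemma, almost surely $0\notin R^j$ for all large $j$. From then on, the maps $z\mapsto\lambda\{z\}+\beta_{j+1}$ cut no arc and shrink each one by the factor $\lambda$. It remains to show that the arcs approach one another.

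Fix a deterministic $J$ and condition on $\beta_1,\dots,\beta_J$. Follow two endpoints of arcs of $R^J$ under these maps. Let $d_j$ be the length of the positively oriented arc from the first point to the second at time $j$.

For $j>J$, the length $d_j$ is determined by $\beta_1,\dots,\beta_{j-1}$, and the arc is then rotated by the uniform variable $\beta_j$. It contains $0$ with conditional probability $d_j$. In that case $d_{j+1}=\lambda d_j+1-\lambda$, and otherwise $d_{j+1}=\lambda d_j$, almost surely. Thus $(d_j)$ is a bounded martingale, and it converges. Since
$$|d_{j+1}-d_j|\ge(1-\lambda)\min(d_j,1-d_j),$$
the distance between the two points tends to zero. There are countably many choices of $J$ and of the endpoints, so the lemma follows. ∎

### Proof of Proposition 2

Let $\kappa=\delta/12$, and use the linear profile with $\lambda=1-\kappa$. Let $p$ have density $\psi$.

*Step 1: independent shifts.* By Lemma 4, choose $N$ such that $\mathbb P(\operatorname{diam}R_0(\beta)>\kappa)\le\kappa$ for uniform $\beta\in\mathbb T^N$. Define

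$$
O_\varepsilon=\big\{(p,\beta,\xi)\in(0,\tfrac12)\times\mathbb T^N\times\mathbb T:\ R_\varepsilon(\beta)+\xi\subset(-p+3\kappa,-3\kappa)+\mathbb Z\big\},
$$

where the interval is empty if $p\le6\kappa$. The sequences defining $R_\varepsilon$ satisfy closed conditions in a compact set. Hence $O_\varepsilon$ is open, and it increases to $O_0$ as $\varepsilon\downarrow0$.

Let $(\beta,\xi)$ be uniform and independent of $p$. A set of diameter at most $\kappa$ lies in an arc of length $2\kappa$. A uniform rotation puts it inside the target arc with probability at least $p-8\kappa$. So $\mathbb P(O_0)\ge\mathbb Ep-9\kappa$. Fix $\varepsilon>0$ with $\mathbb P(O_\varepsilon)\ge\mathbb Ep-10\kappa$.

*Step 2: the schedule.* Let $K=N+2$. One period consists of cycles of lengths $M,M^2,\dots,M^K$, in this order. Below, $o(1)$ refers to $M\to\infty$ and is uniform over the residues.

Consider the residue at offset $s$ in the cycle of length $M^i$. Let $\ell_1,\dots,\ell_{N+1}$ be the lengths of the $N+1$ preceding cycles, in chronological order. Let $z_0$ be the phase just before these cycles, and let $z_1,\dots,z_{N+1}$ be the phases at their ends. Put

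$$
\beta(p)=\big(\beta_{\ell_1}(p),\dots,\beta_{\ell_N}(p)\big),\qquad \xi(p)=\beta_{\ell_{N+1}}(p)-\lambda p-\omega_s(p),
$$

where $\omega_s$ refers to the current cycle.

Assume that $p\in\bigcap_{j\le K}G_{M^j}$, which has probability $1-o(1)$. For large $M$, (5) shows that $z_N\in R_\varepsilon(\beta(p))$ in every late period of every $p$-orbit. Lemma 3 and one more use of (5) give

$$
\theta_s\equiv z_N+\xi(p)-\kappa(z_N+z_{N+1})+o(1)\pmod1 .
$$

The last two terms have total size at most $2\kappa+o(1)$. By (4), the set of such $p$ with $(p,\beta(p),\xi(p))\in O_\varepsilon$ is locked at this residue.

*Step 3: equidistribution.* The components of $(\beta(p),\xi(p))$ are affine in $p$. Up to $O(1)$, their slopes are the negatives of

$$
\ell_1,\ \dots,\ \ell_N,\ \ell_{N+1}+s .
$$

If $i\ge2$, the last number lies in $[M^{i-1},2M^i]$, and the others are the powers $M^j$ with $j\ne i-1,i$. If $i=1$, the last number lies in $[M^K,2M^K]$, and the others are $M^2,\dots,M^{K-1}$. In both cases, all the numbers are at least $M$, and any two differ by a factor of at least $M/2$.

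Every fixed non-trivial integer combination of the slopes therefore tends to infinity in absolute value. Apply the Riemann–Lebesgue lemma to products of a bounded continuous function of $p$ and a character of $\mathbb T^{N+1}$. It shows that $(p,\beta(p),\xi(p))$ converges in law to the triple of Step 1, along any sequence of residues.

Since $O_\varepsilon$ is open, the lower limit of the probability of our locked set is at least $\mathbb Ep-10\kappa$. Apply this to the worst residue for each $M$, and take $M$ large. ∎

### Proof of Lemma 5

Let $q_d$ be the $\chi^2_d$ density, and let $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. The joint density of $k$ coordinates of $\sqrt n\,w^*$, divided by the standard Gaussian density on $\mathbb R^k$, equals $q_{n-k}(n-\|x\|^2)/q_n(n)$.

By Stirling's formula, both $\sup q_d$ and $q_d(d)$ are of order $d^{-1/2}$ for $d\ge3$. The ratio is thus bounded by an absolute constant. Split the coordinates into two halves and apply Hoeffding's inequality to each. ∎

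### Proof of Theorem 2

(a) The coordinates $j>k$ have $p_j<0$, so they are eventually correct. The processes $(b_j^t)_t$ for $j\le k$ are i.i.d. Write $u_t=\mathbb Eb_1^t$ and $u_{st}=\mathbb Eb_1^sb_1^t$.

Fix $T_0$, and let $\nu$ be the probability measure on the integers in $[T_0,T)$ that is proportional to $\eta_t$. By (3) and bounded convergence, as $T\to\infty$,

$$
\sum_t\nu_tu_t\to\sigma/2,\qquad\sum_{s,t}\nu_s\nu_tu_{st}\to\sigma^2/3 .
$$

Let $\bar u=(1+\delta)\sigma/2$ and $H=\{t:u_t\le\bar u\}$. For large $T$, Markov's inequality gives $\nu(H)\ge\delta/2$, and the double sum is at most $\sigma^2/2$. Let $\nu'$ be $\nu$ conditioned on $H$, and put

$$
X=\sum_{t\in H}\nu'_t\,(1-u_t)^{-k}\prod_{j\le k}(1-b_j^t).
$$

Then $\mathbb EX=1$. Set $B=k\bar u/(1-\sigma)^2$, so that $B\le(1-\delta^2+o(1))\log n$. For $s,t\in H$ we have $u_{st}\le\bar u\le\sigma$. By convexity of the exponential,

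$$
\left(\frac{1-u_s-u_t+u_{st}}{(1-u_s)(1-u_t)}\right)^{k}\le e^{Bu_{st}/\bar u}\le1+\frac{u_{st}}{\bar u}e^B .
$$

Averaging over $\nu'\times\nu'$ gives $\operatorname{Var}X\le4\delta^{-2}\sigma e^B\le n^{-\delta^2+o(1)}$.

If at every time $t\ge T_0$ one of the first $k$ coordinates is wrong, then $X=0$. By Chebyshev's inequality, this event has probability at most $n^{-\delta^2+o(1)}$. These events increase with $T_0$, and their union is the failure of recurrence.

(b) Since $n\sigma\to\infty$, Proposition 1 applies with $L=n^4$. For each residue $s$, the probability that none of $p_1,\dots,p_k$ lies in $W_s$ is at most $(1-c\sigma)^k\le e^{-2c\bar\mu}$. If $\bar\mu\ge\frac5{2c}\log n$, a union bound shows that every $W_s$ contains some $p_j$, with probability at least $1-1/n$. On that event, every late iterate has a wrong coordinate, whatever the initialization. ∎

### Proof of Theorem 3

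(a) The set $A=\{j:p_j>0\}$ is a proper subset of the coordinates, because $\|w^*\|=1$. Every proper subset of the coordinates of $w^*$ has a joint density. So almost surely the numbers $1$ and $p_j$, for $j\in A$, are rationally independent.

By Kronecker's theorem, every forward orbit of the rotation of $\mathbb T^A$ by $(-p_j)_{j\in A}$ is dense. By compactness, there is $N\ge1$ such that every orbit enters $(1/8,3/8)^A$ within $N$ steps.

Let $\bar\eta_t$ be the smallest integer power of $1-1/(16N)$ that is at least $\eta_t$. Divide time into the blocks on which $\bar\eta_t$ is constant. The values of $\bar\eta$ on distinct blocks have a finite sum. Call a time $t$ *regular* if $x_j^t\in\bar\eta_t[-p_j,1-p_j]$ for all $j\in A$. By Lemma 2, the regular times form a final segment of each block.

Fix $j\in A$. The distance from $x_j^t$ to its interval increases only when the block changes, and by at most $\bar\eta_0$ in total. Each step taken from outside the interval reduces this distance by at least $p_j\eta_t$, with at most one exception per block. Hence the rates at irregular times have a finite sum.

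The rates at regular times therefore have an infinite sum. This forces arbitrarily late runs of $N+1$ consecutive regular times within one block.

On such a run, $x_j^t/\bar\eta_t$ moves by $-p_j$ modulo $1$ at each step, with error at most $1/(16N)$. At some time in the run, all these ratios lie in $(0,1/2)+\mathbb Z$. They also exceed $-1/2$, so they are positive. The coordinates outside $A$ are eventually correct, so $w^t=\hat w$ infinitely often.

(b) Apply Proposition 1 with $\sigma=1/4$. There is $c_1>0$, independent of $L\ge L_0$ and of $s$, such that $\mathbb P\big((1-|g|)/2\in W_s\big)\ge2c_1$. By Lemma 5, every $W_s$ contains at least $c_1n$ of the $p_j$, except with probability $CLe^{-c_1^2n/2}$.

On this event, every late iterate has at least $c_1n$ wrong coordinates with $a_j\ge1/2$. By (2), $\langle w^t,w^*\rangle\le\langle\hat w,w^*\rangle-c_1$. The function $\arccos$ has slope at most $-1$, and $\arccos\langle\hat w,w^*\rangle\le\pi/2$. Hence $f(w^t)\ge(1+2c_1/\pi)f(\hat w)$. Take $c=c_1^2/4$. ∎

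### Proof of Theorem 4

Gaussian integration by parts gives $\mathbb E[|g|\min(|g|,1)]=\mathbb P(|g|\le1)$. Therefore

$$
\Delta:=\mathbb E\big[|g|(1-|g|)_+\big]=\sqrt{2/\pi}-\mathbb P(|g|\le1).
$$

Fix a small $\delta'\in(0,\delta)$. Each estimate below fails with probability $O(e^{-cn})$, for some $c>0$ depending on $\delta'$. Writing $w^*$ as a normalized Gaussian vector and applying Chernoff bounds, we have

$$
\big|\langle\hat w,w^*\rangle-\sqrt{2/\pi}\big|\le\delta'. \tag{9}
$$

(a) Apply Proposition 2 with $\delta'$ and with $\psi(p)$ proportional to $(1-2p)e^{-(1-2p)^2/2}$. Let $m_1=\mathbb E[|g|\mathbf 1_{\{|g|<1\}}]\le1$. The locked set $W$ at each residue satisfies

$$
\mathbb E\big[|g|\,\mathbf 1_{\{(1-|g|)/2\in W\}}\big]=m_1\int_W\psi\ \ge\ m_1\int p\,\psi-\delta'=\frac\Delta2-\delta' .
$$

The number of residues does not depend on $n$. By Lemma 5, $\frac1n\sum_{j:\,p_j\in W}a_j\ge\Delta/2-2\delta'$ at all residues simultaneously. By (2) and (9), for every initialization and all large $t$,

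$$
\langle w^t,w^*\rangle\le\mathbb P(|g|\le1)+5\delta'. \tag{10}
$$

(b) By (3), under any admissible schedule, the weighted time average of $\frac2n\sum_ja_jb_j^t$ converges to $\frac1n\sum_ja_j(1-a_j)_+$. This limit depends only on the teacher. By Lemma 5 it is at most $\Delta+\delta'$. By (2) and (9),

$$
\limsup_{t\to\infty}\langle w^t,w^*\rangle\ge\mathbb P(|g|\le1)-2\delta'. \tag{11}
$$

For small enough $\delta'$, both parts follow from (9)–(11), Lemma 1 and the continuity of $\arccos$. ∎

### Proof of Remark 2

The modified schedule is admissible, so by (3) the value of $b_t$ changes infinitely often. Whenever $b_t\ne b_{t+1}$, we have $x_{t+1}/\eta_t\in[-p,1-p]$. This is the bound on $r_s$ in the proof of Lemma 3, and the induction there preserves it to the end of the cycle.

Measure $x$ in units of $h_i$ during the $i$-th cycle. The next cycle then starts at
$$(h_i/h_{i+1})\,\phi(1-1/L)\,r_{L-1}.$$
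Since $\phi(1-1/L)<1$ for the large $L$ that we use, this point lies in $[-p,1-p]$ for large $i$. Lemma 3 therefore applies to all late cycles.

The relation $x_0=\lambda(z-p)$ now holds with an error that tends to zero, which is absorbed by doubling $\varepsilon_L$. The proofs of Propositions 1 and 2, with residues counted by position in the sequence of cycles, are otherwise unchanged. ∎
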